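# Sample Complexity of Test-time Scaling over a Pool of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single language model with probability gap $\Delta$, self-consistency needs $\Theta(1/\Delta^2)$ samples and best-of-$n$ needs $\Theta(1/\Delta)$. A general-purpose Transformer, however, holds a pool of experts $p_1,\dots,p_K$ and does not know which one suits the query. We determine the rates for a pool that is observed through its next-token distributions, in terms of its diversity $D=\sum_u\max_k p_k(u)-1$. Self-correction with a verifier needs $\Theta(1/\Delta+D^2/\Delta^2)$ responses, and self-consistency needs $\Theta((1+D)^2/\Delta^2)$. Over pools of unrestricted size, the worst-case advantage of a verifier therefore vanishes once $D$ is a constant. Best-of-$n$, like every scheme that remembers only the rewards of earlier attempts, needs a number of responses exponential in $D/\Delta$. We also show that regret $\varepsilon$ against the best expert costs $\Theta(D^2/\varepsilon)$ expected responses for $D\ge1$, and that $O((1+D)\log^2K\log\log K)$ expected responses suffice for regret zero.

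## 1 Introduction

A language model can spend test-time computation on voting over sampled answers [2], on submitting many candidates to a verifier [3], or on revising earlier attempts [4]. Huang et al. [1] study these strategies from two sides. For one model, they separate voting from verification, with sample complexities $\Theta(1/\Delta^2)$ and $\Theta(1/\Delta)$. For $K$ models, they build a single Transformer that contains all of them and self-corrects by running a bandit algorithm over the pool.

The first result has no pool, and the second takes the regret of the bandit algorithm as given. Combining them raises two questions.

1. Treating the experts separately multiplies the number of samples by $K$. This is wasteful when the experts overlap, because a model that contains them all can evaluate every expert on each prefix it writes.

   > *What is the sample complexity of test-time scaling over a pool, and does the advantage of a verifier survive?*

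2. The construction in [1] masks the text of all earlier attempts. Only their actions and rewards affect the next response.

   > *What must a self-correcting model remember about its earlier attempts?*

**Our Contributions.** We measure a pool by its diversity $D$, which is zero for identical experts and equals the total variation distance for two experts. Our first result answers both questions.

**Proposition 1.1** (Informal statement of Theorems 3.1–3.3). *Up to absolute constants, the worst-case numbers of responses are as follows.*

| Strategy | One model [1] | Pool of diversity $D$ |
|---|---|---|
| Self-consistency | $1/\Delta^2$ | $(1+D)^2/\Delta^2$ |
| Best-of-$n$, even with memory of rewards | $1/\Delta$ | $e^{\Theta(D/\Delta)}/\Delta$ |
| Self-correction | not analyzed | $1/\Delta+D^2/\Delta^2$ |

*Proof Sketch.* For the polynomial upper bounds, we fork a response at tokens where the experts disagree. One run writes $1+D$ responses on average and estimates the probability of any event under any expert with variance at most $1+2D$. The product of these two quantities is the source of $D^2$.

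For the matching lower bounds, we hide the correct responses behind a sequence of gates. After a wrong gate, responses end early with a probability that is larger by order $\eta$. Such a trap adds about $1/\eta$ to the diversity, but recognizing it takes about $1/\eta^2$ responses. Letting $\eta$ grow geometrically from gate to gate avoids any logarithmic loss. ∎

The optimal sampler uses the verifier only to choose among finished responses. Reward feedback during generation is thus worth at most a constant factor in the worst case, whereas the ability to return to an earlier prefix is worth an exponential factor.

Our second result concerns the regret guarantee of [1].

**Proposition 1.2** (Informal statement of Theorems 4.3 and 4.4). *For $D\ge1$, regret $\varepsilon$ costs $\Theta(D^2/\varepsilon)$ expected responses. With $K$ experts, $(1+D)\operatorname{polylog}K$ expected responses achieve regret zero.*

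*Proof Sketch.* The first claim uses the same sampler and the same hard pools. For the second, we sample from the uniform mixture and fork only when the largest likelihood ratio against the mixture sets a new record. This ratio never exceeds $K$, so the variance is $O(\log K)$. An elimination phase removes the remaining error. ∎

## 2 Preliminaries

**Pools of experts.** Fix a query. A *response* is a string over a finite vocabulary $\mathcal V$ that ends at its first EOS and has length at most $N_{\max}$. Responses are the leaves of the prefix tree. Expert $k$ moves from a prefix $v$ to its child $c$ with probability $p_k(c\mid v)$, and $p_k(v)$ is the probability that it reaches $v$. Put
$$m(v)=\max_k p_k(v),\qquad m^+(v)=\sum_{c\text{ child of }v}m(c).$$
Then $m(\mathrm{root})=1$ and $m^+(v)\ge m(v)$ at every internal node.

**Definition 2.1** (Diversity). The diversity of a pool is
$$\sum_{u\text{ response}}m(u)-1=\sum_{v\text{ internal}}\bigl(m^+(v)-m(v)\bigr).\tag{1}$$
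The equality holds by telescoping. The diversity lies in $[0,K-1]$. From now on, $D$ denotes a known upper bound on it.

**Definition 2.2** (Sampler). A sampler is a randomized procedure that writes one or more responses in turn. It knows $\mathcal V$, $N_{\max}$, $K$, $D$ and the accuracy parameter, but not the pool. At the current prefix $v$, it sees $p_1(\cdot\mid v),\dots,p_K(\cdot\mid v)$ and appends any token. Its computation is unrestricted, and its cost $N$ is the number of responses. It *hits* a set $A$ if it writes a response in $A$.

**Test-time scaling.** We compare three kinds of sampler.

1. A *self-correction* sampler remembers everything and receives a reward $r(u)$ after each response $u$.
2. A *self-consistency* sampler remembers everything and receives no rewards.
3. A *forgetful* sampler writes each response using only a shared random seed, the index of the attempt, the earlier rewards, and the distributions seen along the current response.

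Best-of-$n$ with any decoding rule is forgetful. So is Algorithm 1 of [1], provided that its bandit algorithm is chosen independently of the pool.

## 3 Separations over a Pool of Experts

Let $D\ge0$ and $\Delta\in(0,1/4]$. We extend the two problems of [1] to pools.

- In the *verification problem*, $r$ is $\{0,1\}$-valued and some expert earns reward $1$ with probability at least $\Delta$. The sampler must write a response of reward $1$ with probability at least $3/4$.
- In the *voting problem*, responses end in answers, and the sampler outputs an answer $\hat o_k$ for each $k$. Whenever the most likely answer of expert $k$ leads the runner-up by at least $\Delta$, it must equal $\hat o_k$ with probability at least $3/4$.

The sample complexity is the least fixed budget of responses that suffices for all pools of diversity at most $D$, whatever $K$, $\mathcal V$ and $N_{\max}$ may be.

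**Theorem 3.1** (Sample Complexity of Self-Correction). *For self-correction samplers, the verification problem has sample complexity $\Theta(1/\Delta+D^2/\Delta^2)$.*

**Theorem 3.2** (Sample Complexity of Self-Consistency). *For self-consistency samplers, the voting problem has sample complexity $\Theta((1+D)^2/\Delta^2)$.*

**Theorem 3.3** (Sample Complexity of Best-of-$n$). *There is a decoding rule for which $n\ge(3/\Delta)e^{2D/\Delta}$ i.i.d. responses solve the verification problem. With $L=\lfloor1/\Delta\rfloor$, every forgetful sampler needs more than $\frac12L\,2^{\lfloor DL\rfloor}$ responses, already for $K=2^{\lfloor DL\rfloor}$.*

The lower bounds in Theorems 3.1 and 3.3 hold even when the reward checks only the final answer and some expert has gap at least $\Delta$ in favor of that answer. The comparison with voting is therefore on the same terms as in [1].

At $D=0$ we recover the rates of [1]. The rate $1/\Delta$ persists exactly when $D=O(\sqrt\Delta)$. For $D=\Omega(1)$, verification and voting have the same complexity.

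**Remark 3.4.** If the whole pool is known in advance, verification costs only $\Theta((1+D)/\Delta)$. For the upper bound, sample responses in proportion to $m$. For the lower bound, take $\lfloor1+D\rfloor$ experts that are uniform on disjoint sets of $L$ responses, and reward one response at random. The quadratic term in Theorem 3.1 is thus the price of discovering the pool token by token.

## 4 Regret under Self-Correction

### 4.1 Forking and its limits

All our polynomial upper bounds use one procedure. Discard the prefixes with $m=0$. Consider a function $\pi\ge m$ on prefixes with $\pi(\mathrm{root})=1$, and a decoding rule $q$, such that
$$x(c):=\pi(c)-\pi(v)\,q(c\mid v)\ge0\qquad\text{for every child }c\text{ of }v.$$

> **Algorithm 1: Forking with $(\pi,q)$**
>
> 1. Place one particle at the root.
> 2. While a particle sits at an internal node $v$, replace it by the following independent offspring:
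>    - one *heir*, at a child drawn from $q(\cdot\mid v)$;
>    - $\mathrm{Poisson}(x(c)/\pi(v))$ *extra* particles at each child $c$.
> 3. Output the responses at which the particles end.

We use two choices of $(\pi,q)$.

- *Envelope forking:* $\pi=m$ and $q(c\mid v)=m(c)/m^+(v)$.
- *Mixture forking:* let $\mu=\frac1K\sum_kp_k$, and let $R(v)$ be the maximum of $m/\mu$ over the path from the root to $v$. Take $\pi=\mu R$ and $q(c\mid v)=\mu(c)/\mu(v)$.

In both cases, step 2 needs only the distributions seen on the way to $v$. A sampler follows heirs until EOS, and then begins its next response by copying the prefix of a waiting extra particle. Its cost is the number of final particles.

**Proposition 4.1** (Moments of Forking). *Fix an expert $k$ and a set $A$ of responses. Let*
$$h(v)=p_k(\{u\in A: u\text{ extends or equals }v\})/\pi(v)\in[0,1],$$
*and let $Y$ be the sum of $h$ over the final particles. Then*
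$$\mathbb E Y=p_k(A),\qquad \mathbb EY^2\le p_k(A)+2\sum_c x(c)h(c).\tag{2}$$
*Moreover:*

1. *Envelope forking has $\mathbb EN\le1+D$ and $\sum_cx(c)\le D$.*
2. *Mixture forking has $\mathbb EN\le1+(1+D)\ln K$ and $\mathbb EY^2\le(1+2\ln K)\,p_k(A)$.*

The next proposition is our main technical result. It applies to arbitrary adaptive samplers.

**Proposition 4.2** (Hard Pools). *For every integer $s\ge2$ there are a random pool of $K=2^{O(s^2)}$ experts over $\{0,1,\mathrm{EOS}\}$ and a random set $A$ of responses with the following properties.*

1. *With probability one, the diversity is at most $400s$ and $\max_kp_k(A)\ge1/2$.*
2. *Every sampler that receives no rewards hits $A$ with probability at most $256\,\mathbb E[N]/s^2$.*

### 4.2 Competing with the best expert

Let $r$ be an arbitrary function from responses to $[0,1]$. The *regret* of a sampler is
$$\max_k\mathbb E_{u\sim p_k}r(u)-\mathbb E\max_{u\text{ written}}r(u).$$
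After repeating its best response as a final attempt, a sampler meets the guarantee $\lambda+\mathrm{reg}$ of [1], where $\lambda$ is the suboptimality of the best expert.

**Theorem 4.3** (Minimax Regret). *Let $D\ge1$ and $\varepsilon\in(0,1/4]$. The least worst-case expected number of responses that guarantees regret at most $\varepsilon$ is $\Theta(D^2/\varepsilon)$. With a fixed budget of $T$ responses, regret at most $4(1+D)/\sqrt T$ is achievable.*

**Theorem 4.4** (Zero Regret). *Let $\Lambda=3+2\ln K$. There is a sampler with $\mathbb EN=O((1+D)\Lambda^2\ln\Lambda)$ whose regret is at most zero for every reward function. Also, $O((1+D)\Lambda^2/\Delta)$ responses solve the verification problem.*

**Remark 4.5.** Sampling each expert once gives zero regret with $K$ responses. Theorem 4.4 replaces $K$ by $1+D$, up to polylogarithmic factors in $K$. It also shows that the loss of the verifier's advantage requires large pools: for constant $D$, the rate $1/\Delta^2$ can occur only when $\log K=\Omega(\Delta^{-1/2})$.

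## 5 Related Works

**Learning with overlapping experts.** The quantity $1+D$ is the Shtarkov sum [5], known in reinforcement learning as coverability [6]. McMahan and Streeter [7] use it to bound regret for bandits with expert advice. Eldowa et al. [8] sharpen their bound to $O(\sqrt{CT\log K}+\log K)$, where $C\le D$ is a $\chi^2$-capacity. This is the strongest earlier guarantee that we know for our setting, and it gives regret $\varepsilon$ after $O((D/\varepsilon^2+1/\varepsilon)\log K)$ responses. Theorem 4.3 removes the dependence on $K$, and Theorem 4.4 removes the dependence on $\varepsilon$. The bounds of [7, 8] also cover cumulative regret with changing rewards, which ours do not, and $C$ can be much smaller than $D$.

**Particle methods.** Forking is a form of splitting [9] and is related to "go with the winners" [10]. Our second-moment argument follows the classical one for percolation on trees [11]. Chan et al. [12] already use $m(v)$ and its locally normalized decoding rule in sequential Monte Carlo for ensembles of language models, with a guarantee of asymptotic consistency. Backtracking [13] and particle filtering [14, 15] have finite-sample analyses that assume an approximate value function and depend on the horizon. Our bounds need no value function and do not depend on response length.

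**Test-time scaling.** The single-model rates and the expert-pool view of self-correction are due to [1]. Access to answer probabilities can speed up voting for one model on favorable instances [16], whereas we study the worst case over pools. Each gate in our lower bound poses a search for a biased coin, a problem studied in [17].

## 6 Discussions

Over a pool of experts, the largest worst-case saving at test time comes from reusing prefixes of earlier attempts. Masking those attempts can cost exponentially many samples, and reward feedback does not recover the loss.

Our results have three limitations. They count responses and do not charge for evaluating $K$ experts at each token. The lower bounds treat the experts as arbitrary next-token oracles, so they do not cover methods that inspect weights. Finally, we give forking as an algorithm and do not construct Transformer weights for it. The exact dependence on $K$ for small pools remains open.

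## A Proofs

Propositions 4.1 and 4.2 are proved in A.4 and A.5, independently of the theorems. Two reductions, Claims A.1 and A.2, appear in A.8. We repeatedly use the inequality $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$ for $Y\ge0$.

### A.1 Proof of Theorem 3.1

**Upper bound.** Let $A=\{r=1\}$, and fix $k$ with $p:=p_k(A)\ge\Delta$. Put $B=1+\lfloor D/\Delta\rfloor$.

Run envelope forking, and freeze it immediately after the first step that creates an extra particle. From the frozen configuration, run $B$ independent continuations, and let $\bar Y$ be the average of their values of $Y$. If no extra particle is ever created, keep the single response and put $\bar Y=Y$. Call this a *round*.

Let $Z$ be the sum of $h$ over the frozen configuration, or its value at the single response. Then $Z$ is the conditional mean of $Y$, so $\mathbb EZ=\mathbb E\bar Y=p$. The law of total variance and Proposition 4.1 give
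$$\mathbb E\bar Y^2\le\mathbb EZ^2+(p+2D)/B.$$

Write $Z=Z_0+Z_1$, where $Z_0\le1$ comes from the heir and $Z_1$ from the extra particles. The extra particles created at $v$ have total weight with mean
$$\beta_v=\sum_{c\text{ child of }v}x(c)h(c)/\pi(v)\le h(v)\le1$$
and second moment at most $\beta_v+\beta_v^2\le2\beta_v$. At most one node contributes to $Z_1$. Summing over $v$, weighted by the probability that a lone particle reaches $v$, we get $\mathbb EZ_1^2\le2\,\mathbb EZ_1$. Hence
$$\mathbb EZ^2\le\mathbb E[Z_0+2Z_1+Z_1^2]\le4p.$$
Since $D/B\le\Delta\le p$, we obtain $\mathbb E\bar Y^2\le7p$. A round therefore hits $A$ with probability at least $\Delta/7$.

A plain run creates an extra particle exactly when its cost satisfies $N\ge2$. The expected cost of a round is thus at most
$$1+B\,\mathbb E[N\mathbf 1_{N\ge2}]\le1+2B(\mathbb EN-1)\le1+2BD.$$
Run $n=\lceil21/\Delta\rceil$ rounds, and stop after $8n(1+2BD)$ responses. By Markov's inequality, the failure probability is at most $e^{-3}+1/8<1/4$. As $2D\le1+D^2$, the budget is $O(1/\Delta+D^2/\Delta^2)$.

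**Lower bound.** The bound $\Omega(1/\Delta)$ is the case $s=0$ of A.3. Now let $s=\lfloor D/(800\Delta)\rfloor$. If $s<2$, then $D^2/\Delta^2=O(1)$ and we are done.

Otherwise, dilute the pool of Proposition 4.2 using Claim A.1 with $\delta=2\Delta$. The diversity is then at most $D$, and $\max_kp_k(A)\ge\Delta$. A sampler without rewards that writes at most $s^2/512$ responses hits $A$ with probability at most $1/2$. Claim A.2 gives the bound $\Omega(D^2/\Delta^2)$ for both verification and voting. ∎

### A.2 Proof of Theorem 3.2

**Upper bound.** Run envelope forking $n=\lceil16(1+2D)/\Delta^2\rceil$ times. Fix $k$. For each answer $o$, apply Proposition 4.1 to the set of responses with answer $o$, and let $\hat p_k(o)$ be the average of the resulting $Y$ over the runs. The sampler can compute these averages.

The corresponding functions $h$ sum over $o$ to at most $1$. So (2) gives
$$\mathbb E\sum_o(\hat p_k(o)-p_k(o))^2\le(1+2D)/n\le\Delta^2/16.$$
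With probability at least $7/8$, the sum is below $\Delta^2/2$. In that case any two errors add up to less than $\Delta$, and $\hat o_k=\arg\max_o\hat p_k(o)$ is correct. Stopping after $8n(1+D)$ responses adds at most $1/8$ to the failure probability.

**Lower bound.** Section A.1 gives $\Omega(D^2/\Delta^2)$. It remains to prove $\Omega(1/\Delta^2)$ for one expert, with its next-token distributions visible.

Let the expert write $b$ uniform bits, followed by an answer in $\{0,1\}$ that is a fixed function of those bits. Draw the values of this function i.i.d. from $\mathrm{Ber}(\frac12\pm\Delta)$, with one uniformly random sign. As $b\to\infty$, the gap is at least $\Delta$ in the direction of that sign with probability tending to one.

Each response reveals at most one value of the function. A successful sampler with budget $n$ therefore forces the laws of $n$ flips of the two coins to have total variation distance at least $1/2$. The KL divergence per flip is at most $4\Delta^2/(\frac14-\Delta^2)\le22\Delta^2$. Pinsker's inequality gives $n\ge1/(44\Delta^2)$. ∎

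### A.3 Proof of Theorem 3.3

**Upper bound.** Decode with $q(c\mid v)=m(c)/m^+(v)$. Then $q(u)=m(u)/W(u)$, where $W(u)\ge1$ is the product of $m^+(v)/m(v)$ over the proper prefixes $v$ of $u$. By (1), every expert satisfies
$$\mathbb E_{u\sim p_k}\ln W(u)=\sum_vp_k(v)\ln\frac{m^+(v)}{m(v)}\le\sum_v\bigl(m^+(v)-m(v)\bigr)\le D.$$
Thus $p_k(\ln W>2D/\Delta)\le\Delta/2$. If $p_k(A)\ge\Delta$, then $q(A)\ge\frac\Delta2e^{-2D/\Delta}$. All $n$ responses miss $A$ with probability at most $e^{-3/2}<1/4$.

**Lower bound.** Let $s=\lfloor DL\rfloor$, and draw $(a,w)$ uniformly from $[L]\times\{0,1\}^s$. Index the experts by $z\in\{0,1\}^s$. Every expert begins with a uniform token in $[L]$. At the prefix $a\,w_1\cdots w_{i-1}$, for $i\le s$, expert $z$ writes $z_i$. At every other nonempty prefix it writes EOS.

Exactly $L+s$ responses have $m>0$, and each has $m=1/L$. The diversity is therefore $s/L\le D$. Let $A=\{a\,w\,\mathrm{EOS}\}$, so that $p_w(A)=1/L\ge\Delta$.

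Fix the seed and an attempt of a forgetful sampler whose earlier rewards are all zero. While this attempt follows the path $aw$, the distributions it sees do not depend on $(a,w)$. It can thus hit $A$ for at most one value of $(a,w)$. Hence $n$ attempts hit $A$ with probability at most $n/(L2^s)$, and Claim A.2 applies.

When $s=0$, the pool does not depend on $a$, so the same bound holds for all samplers. ∎

### A.4 Proof of Proposition 4.1

A particle at $v$ has on average $q(c\mid v)+x(c)/\pi(v)=\pi(c)/\pi(v)$ offspring at $c$. By induction, the expected number of particles that visit $v$ is $\pi(v)$, and each contributes $h(v)$ to $Y$ in expectation. Hence $\mathbb EN=\sum_u\pi(u)$ and $\mathbb EY=p_k(A)$.

Expand $Y^2$ over ordered pairs of final particles. The diagonal terms have mean $\sum_u\pi(u)h(u)^2\le p_k(A)$. Group the other pairs by their last common ancestor.

For a particle at $v$, let $\alpha_v$ be the mean weight of its heir and $\beta_v$ the mean total weight of its extra particles. Then $\alpha_v+\beta_v=h(v)\le1$. By independence and the Poisson factorial moments, pairs that descend from distinct offspring contribute $2\alpha_v\beta_v+\beta_v^2\le2\beta_v$ in expectation. Since $\sum_v\pi(v)\beta_v=\sum_cx(c)h(c)$, this proves (2).

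**Envelope forking.** Here $x(c)=m(c)(1-m(v)/m^+(v))\ge0$. Summing over the children of $v$ gives $m^+(v)-m(v)$, so both claims follow from (1).

**Mixture forking.** Here $1\le R\le K$, $R(\mathrm{root})=1$, and
$$0\le\frac{x(c)}{\pi(c)}=1-\frac{R(v)}{R(c)}\le\ln\frac{R(c)}{R(v)}.$$
Telescoping along each response gives
$$\sum_cx(c)h(c)\le\sum_{u\in A}p_k(u)\ln R(u)\le p_k(A)\ln K.$$

For $t\ge1$, the prefixes at which $m/\mu$ first exceeds $t$ form an antichain. Since $m\le m^+$, the sum of $m$ over any antichain is at most $1+D$. Thus $\mu(R>t)\le(1+D)/t$, and
$$\mathbb EN=\mathbb E_\mu R\le1+\int_1^K\frac{1+D}{t}\,dt=1+(1+D)\ln K.\qquad∎$$

### A.5 Proof of Proposition 4.2

**Parameters.** Put $G=\lfloor\log_{6/5}s\rfloor$. For $1\le j\le G$, let
$$\eta_j=(6/5)^j/s\le1,\qquad \ell_j=\lceil j/\eta_j\rceil,$$
and set
$$J=\sum_{j=1}^G(1+\ell_j)\le3s\sum_{j\ge1}j(5/6)^j=90s.$$
Take the complete $M$-ary tree of depth $J$, where $M$ is a power of two fixed below. A move to a child is written as $\log_2M$ binary tokens. In this proof, "node" refers to this tree.

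Divide its levels $1,\dots,J$ into $G$ consecutive *stages*. Stage $j$ has one level of *gates*, followed by $\ell_j$ levels of *corridor nodes*. Each corridor node belongs to the nearest gate above it.

**Hidden labels.** A *table* assigns a bit to each non-root node. Given a table $\sigma$, call a gate $g$ *good* if $\sigma(g)=1$ and *bad* otherwise. Give each corridor node $v$ in stage $j$ an independent bit $\zeta(v)\sim\mathrm{Ber}(\eta_j)$.

A corridor node $v$ is *dead* if $\sigma(v)=0$, or if its gate is bad and $\zeta(v)=1$. All descendants of a dead node are dead. The remaining nodes are *live*. Let $A$ consist of the depth-$J$ nodes whose entire path has $\sigma=1$, each followed by EOS. These are exactly the live depth-$J$ nodes that lie below $G$ good gates.

**The pool.** Draw independent uniform tables $\sigma_1,\dots,\sigma_K$ and a uniform index $k^*$, and set $\sigma=\sigma_{k^*}$.

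At a live node of depth less than $J$, expert $k$ lists the children with $\sigma_k=1$ before the others, breaking ties by index. It moves to a uniform choice among the first $M/2$. If a partly written move is inconsistent with all these choices, it continues with fair bits. At and below dead nodes, and at and below depth $J$, every expert writes EOS.

**Step 1: the diversity is small.** A node of depth $i$ has $m\le(2/M)^i$. Replacing a node by its $M$ children doubles its contribution to this bound. The diversity is therefore at most
$$X=\sum_{v\text{ live},\ \mathrm{depth}(v)<J}(2/M)^{\mathrm{depth}(v)}.$$
Level $i$ contributes to $\mathbb EX$ the probability that a given node at that level is live, multiplied by $2^i$. This quantity factors over the stages. A gate in stage $j$ followed by $t$ corridor nodes gives the factor
$$2^{1+t}\left[\tfrac12\,2^{-t}+\tfrac12\left(\tfrac{1-\eta_j}2\right)^t\right]=1+(1-\eta_j)^t.$$
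This is at most $2$, and at most $1+e^{-j}$ for a complete stage. Since $\prod_{j\ge1}(1+e^{-j})<2$, we have $\mathbb EX\le4J\le360s$.

Also, $X-1$ is the average of $M$ i.i.d. variables in $[0,2^J]$, one for each child of the root. Chebyshev's inequality gives $\mathbb P(X>400s)\le4^J/M$.

**Step 2: expert $k^*$ succeeds.** Averaged over $\sigma$, each move of expert $k^*$ goes to a child with $\sigma=0$ with probability
$$\frac{\mathbb E\,(M/2-\mathrm{Bin}(M,\frac12))_+}{M/2}\le M^{-1/2}.$$
So $\mathbb E[1-p_{k^*}(A)]\le JM^{-1/2}$, and $\mathbb P(p_{k^*}(A)<1/2)\le2JM^{-1/2}$. Choose $M=2^{O(s)}$ so that the failure probabilities in Steps 1 and 2 are each at most $1/(3s^2)$.

**Step 3: a bound when the tables reveal nothing.** Consider first the *ideal experiment*, in which $\sigma$ is uniform and independent of $\sigma_1,\dots,\sigma_K$. Condition on these $K$ tables.

A *probe* is the first visit to a child of a live node. Tell the sampler whether each probed node is live. This determines everything that it sees. Stop it as soon as it has made $s^2$ probes or finished $s^2$ responses, and let $N'\le\min\{N,s^2\}$ be the number of responses it has begun. Let $\mathcal E$ be the event that it probes a node of $A$ or is stopped. If the original sampler hits $A$, then $\mathcal E$ occurs. We claim that
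$$\mathbb P_{\rm ideal}(\mathcal E)\le24\,\mathbb E_{\rm ideal}[N']/s^2.\tag{3}$$

Let $F_j$ count the corridor probes in stage $j$, and let $F=\sum_jF_j$. Given the history and all gate labels, such a probe is live with probability $1/2$ under a good gate and $(1-\eta_j)/2$ under a bad one. So it is dead with probability at least $1/2$. A response contains at most one dead probe, and hence $\mathbb EF\le2\,\mathbb EN'$.

The likelihood of a history factors over the gates. The gate labels thus remain independent given the history. Let $\rho_g$ be the posterior probability that $g$ is good. It is a martingale that starts at $1/2$ and changes only when a corridor node belonging to $g$ is probed.

Consider such a probe in stage $j$, with current posterior $\rho$. It is live with probability $a=\frac12-\frac12(1-\rho)\eta_j\in[\rho/2,1/2]$. By Bayes' rule, the posterior rises by $\rho(1-\rho)\eta_j/(2a)$ if the probe is live and falls by $\rho(1-\rho)\eta_j/(2(1-a))$ otherwise. The increment has variance
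$$\frac{\rho^2(1-\rho)^2\eta_j^2}{4a(1-a)}\le\rho(1-\rho)^2\eta_j^2\le\frac4{27}\eta_j^2.$$
Summing over the probes, we find that at the end of the run
$$\mathbb E\sum_{g\text{ in stage }j}(\rho_g-\tfrac12)^2\le\tfrac4{27}\eta_j^2\,\mathbb EF_j.$$
Call a gate *trusted* if its final posterior is at least $2/3$, and let $P_j$ count the trusted gates in stage $j$. Each contributes at least $1/36$ to the sum, so
$$\mathbb EP_j\le\tfrac{16}3\eta_j^2\,\mathbb EF_j.\tag{4}$$

Now condition on the final history. If a node of $A$ was probed, then one of two events occurs.

- Some trusted gate has only untrusted gates above it, and these are all good. For a given gate in stage $j$, this has probability at most $(2/3)^{j-1}$.
- Some probed depth-$J$ node has only untrusted gates above it, and these are all good. There are at most $N'$ candidates, each with probability at most $(2/3)^G$.

Because $2/3<(5/6)^2$, we have $(2/3)^{j-1}\eta_j^2\le3/(2s^2)$ and $(2/3)^G\le2/s^2$. By (4), a node of $A$ is probed with probability at most
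$$\sum_j(2/3)^{j-1}\mathbb EP_j+(2/3)^G\,\mathbb EN'\le\frac{8\,\mathbb EF+2\,\mathbb EN'}{s^2}\le\frac{18\,\mathbb EN'}{s^2}.$$

Each gate probe is either the last probe of its response or is followed by a corridor probe. There are thus at most $2F+N'$ probes. By Markov's inequality, the two stopping rules fire with probabilities at most $5\,\mathbb EN'/s^2$ and $\mathbb EN'/s^2$. This proves (3).

**Step 4: transfer to the actual pool.** Call $(\sigma_1,\dots,\sigma_K)$ *balanced* if, for every $t\le s^2$ and every bit pattern on $t$ nodes, the fraction of tables matching the pattern lies in $[2^{-t-1},2^{-t+1}]$.

The tree has $2^{O(s^2)}$ nodes, so there are $2^{O(s^4)}$ such patterns. By the Chernoff bound, each condition fails with probability at most $2\exp(-K2^{-s^2}/8)$. Take $K=Cs^42^{s^2}$ for a large absolute constant $C$. The tables are then balanced except with probability at most $1/(3s^2)$.

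Fix balanced tables, the bits $\zeta$, and the seed. The stopped run, including $\mathcal E$ and $N'$, is determined by a decision tree that reads $\sigma$ at each probed node. This decision tree has depth at most $s^2$. Each of its leaves therefore has the same probability, up to a factor of $2$, under uniform $\sigma$ and under $\sigma=\sigma_{k^*}$. Applying this to both sides of (3), we obtain for balanced tables
$$\mathbb P(\mathcal E\mid\sigma_1,\dots,\sigma_K)\le96\,\mathbb E[N'\mid\sigma_1,\dots,\sigma_K]/s^2.$$

Finally, let $\Omega$ be the event that the tables are balanced, $X\le400s$, and $p_{k^*}(A)\ge1/2$. Then $\mathbb P(\Omega)\ge1-s^{-2}\ge3/4$. The required distribution is our construction conditioned on $\Omega$, for which property 1 holds by definition. Since $N'\le s^2$ and $N\ge1$,
$$\mathbb EN'\le\mathbb E[N\mid\Omega]+1\le2\,\mathbb E[N\mid\Omega].$$
It follows that
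$$\mathbb P(\text{hit }A\mid\Omega)\le\tfrac43\cdot96\,\mathbb E[N']/s^2\le256\,\mathbb E[N\mid\Omega]/s^2.\qquad∎$$

### A.6 Proof of Theorem 4.3

Suppose that a sampler ignores rewards while writing and satisfies
$$\mathbb P(\text{hit }A)\ge p_k(A)-a\qquad\text{for all }k\text{ and }A.\tag{5}$$
Taking $A=\{r>t\}$ and integrating over $t\in[0,1]$ shows that its regret is at most $a$.

**Upper bound.** Run envelope forking $n$ times, and put $a=(1+2D)/n$ and $p=p_k(A)$. The average of $Y$ over the runs has mean $p$ and variance at most $a$. Therefore
$$\mathbb P(\text{hit }A)\ge\frac{p^2}{p^2+a}\ge p-a.$$
The last inequality is equivalent to $ap(1-p)\le p^2(1-p)+a^2$, which follows from $ap\le p^2+a^2$.

Taking $n=\lceil(1+2D)/\varepsilon\rceil$ gives expected cost at most $n(1+D)=O(D^2/\varepsilon)$. For a fixed budget $T$, take $n=\lceil\sqrt T\rceil$. Stopping at $T$ responses adds at most $n(1+D)/T$ to the regret, for a total of at most $4(1+D)/\sqrt T$.

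**Lower bound.** Let $s=\lfloor D/(1600\varepsilon)\rfloor$. If $s<2$, then $D^2/\varepsilon=O(1)$. Otherwise, dilute the pool of Proposition 4.2 with $\delta=4\varepsilon$, and put $r=\mathbf 1_A$. The diversity is at most $D$, and the best expert earns at least $2\varepsilon$. The sampler must therefore hit $A$ with probability at least $\varepsilon$.

Up to its first hit, its run coincides with its run under $r\equiv0$. If its worst-case expected cost is $n$, Proposition 4.2 applied to the latter run gives $\varepsilon\le256n/s^2$. Hence $n=\Omega(D^2/\varepsilon)$. ∎

### A.7 Proof of Theorem 4.4

Put $S=1+D$, fix $k$ and $A$, and let $p=p_k(A)$. By Proposition 4.1, one run of mixture forking has expected cost at most $S\Lambda$ and hits $A$ with probability at least $p/\Lambda$. Taking $\lceil3\Lambda/\Delta\rceil$ runs and applying Markov's inequality to the cost solves the verification problem.

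For zero regret, we establish (5) with $a=0$ using two independent phases.

**Elimination phase.** Start with $U=[K]$. While $U$ is nonempty, draw a response $u$ from the uniform mixture $\nu$ of the experts in $U$. Then remove each $i\in U$ with probability $\min\{1,p_i(u)/(S\nu(u))\}$.

Since $p_i\le m$, the expected fraction removed in one step is
$$\frac1{|U|}\sum_{i\in U}\sum_u\min\Bigl\{\nu(u),\frac{p_i(u)}S\Bigr\}\ge\sum_u\nu(u)\min\Bigl\{\frac{\nu(u)}{m(u)},\frac1S\Bigr\}\ge\sum_u\Bigl(\frac{\nu(u)}S-\frac{m(u)}{4S^2}\Bigr)\ge\frac3{4S}.$$
The middle inequality uses $(\nu-m/(2S))^2\ge0$. The number $\tau$ of steps thus satisfies $\mathbb P(\tau>t)\le\min\{1,Ke^{-3t/(4S)}\}$, which gives
$$\mathbb E\tau\le1+\tfrac43S(1+\ln K)\le S\Lambda.$$
If this phase misses $A$, then $k$ is removed by a response outside $A$. At each step, that has conditional probability at most $(1-p)/S$. The phase therefore misses $A$ with probability at most $\Lambda(1-p)$.

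**Forking phase.** Run mixture forking $\lceil2\Lambda\ln\Lambda\rceil$ times. This phase misses $A$ with probability at most $\Lambda^{-2p}$.

If $p\ge1/2$, both phases miss with probability at most $\Lambda(1-p)\Lambda^{-1}=1-p$. If $p\le1/2$, the forking phase alone misses with probability at most $e^{-2p}\le1-p$. Thus (5) holds with $a=0$, and the total expected cost is $O(S\Lambda^2\ln\Lambda)$. ∎

### A.8 Technical Claims

**Claim A.1** (Dilution). *For $\delta\in(0,1]$, the diversity and all probabilities $p_k(A)$ in Proposition 4.2 can be multiplied by $\delta$ while preserving property 2.*

*Proof.* Let every expert write EOS at once with probability $1-\delta$. Otherwise it writes a fixed token and continues as before. Prepend that token to the responses in $A$. Both quantities scale by $\delta$. A sampler for the new pool can be simulated on the old one with the same number of responses. ∎

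**Claim A.2** (Planting an Answer). *Consider a random pool of diversity at most $D$ and a random set $A$ with $\max_kp_k(A)\ge\Delta$. Suppose that every sampler of a given kind with budget $n$ hits $A$ with probability at most $1/2$ when all rewards are zero. Then, for samplers of that kind, budget $n$ suffices for neither verification nor voting.*

*Proof.* Draw a uniform $o^*\in\{0,1\}^b$. Replace EOS by a separator, followed by a $b$-bit answer and then EOS. After a response in $A$, all experts write $o^*$. After any other response, they write uniform bits. The diversity is unchanged, and some expert has gap at least $\Delta$ in favor of $o^*$. Reward exactly the responses with answer $o^*$.

Couple the run with a null run, in which all answers are uniform and all rewards are zero. The two agree until the sampler hits $A$ or writes $o^*$. The null run can be simulated on the original pool, and it is independent of $o^*$. For either problem, the success probability is therefore at most $1/2+(n+1)2^{-b}$, which is below $3/4$ for large $b$. ∎
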